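\documentclass[11pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\newcommand{\Ep}[1]{\E[#1]}

\title{A One-Line Proof of Ahle's Bound for the Raw\\
Moments of Sub-Poissonian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
   Let $X\ge0$ have mean $\mu>0$ and satisfy
   $\Ep{e^{tX}}\le\exp(\mu(e^t-1))$ for all $t>0$.
   Ahle showed that
   $\Ep{(X/\mu)^k}\le\big(\frac{k/\mu}{e^{1-\alpha}\log(1+\alpha k/\mu)}\big)^k$
   for all real $k,\alpha>0$, using two lemmas on the Lambert-W function.
   We obtain the full theorem from one application of $u\le e^{u-1}$ and
   the hypothesis at the single point $t=\log(1+\alpha k/\mu)$.
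   The proof needs no lemmas, special functions or optimisation.
\end{abstract}

\section{Introduction}

Hash $n$ keys independently and uniformly into $m$ buckets.
How many ordered $k$-tuples of keys, repetitions allowed, should we expect
to find in the first bucket?

The load $X$ of that bucket is Binomial with mean $\mu=n/m$, and the answer
is the raw moment $\Ep{X^k}$.
By convexity it is at least $\mu^k$.
A theorem of \citet{ahle} shows that it is at most
$\mu^k\exp(k^2/(2\mu))$, so the naive guess $\mu^k$ is asymptotically
correct as long as $k^2/\mu\to0$.
His theorem, restated as Theorem~\ref{thm} below, covers every real $k>0$
and every non-negative variable whose moment-generating function is
dominated, on the positive axis, by that of a Poisson variable of the same
mean.
This note gives a shorter proof, with the same constants and the same range
of parameters.

\subsection{Related work}\label{sec:related}

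Passing from the moment-generating function to the moments through
\begin{equation}
   z^k\le\left(\frac{k}{et}\right)^k e^{tz}
   \qquad(z\ge0,\ k>0,\ t>0)
   \label{eq:standard}
\end{equation}
is a standard device \citep[see e.g.][Section~4]{kos}.
It is the inequality $u\le e^{u-1}$ at $u=tz/k$, raised to the power $k$.
\citet[eq.~2.2]{os} apply it to the Poisson distribution with $t$ left free.
For $k\ge1$ they then treat two ranges separately, taking
$t=\log(k/\mu)-\log\log(k/\mu)$ when $k\ge2\mu$ and $t=k/\mu$ when
$k\le2\mu$.
The resulting explicit estimates differ from Theorem~\ref{thm}; the one
stated for the second range is $\Ep{(X/\mu)^k}\le K^k$ with $K\approx8.98$.

The closest work is the original proof of \citet[Section~2.1]{ahle}.
It also starts from \eqref{eq:standard}, and takes the optimal value
$t=W(k/\mu)$, where the Lambert function $W(x)$ is the positive solution of
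$te^t=x$ for $x>0$.
Most of that proof is spent removing $W$ from the result.
This is done with an inequality of \citet{hh}, and a second inequality
derived from it by means of two auxiliary variables.

Among later papers, \citet{leppala} studies Binomial moments when $n/k$
tends to a positive constant, and quotes Ahle's bound as a consequence of
estimates for $W$.
\citet{aar} give explicit upper bounds for the Touchard polynomials, which
are the integer moments of the Poisson distribution.
We have not been able to consult the text of that paper, and make no
comparison with its arguments.

Our first step is thus the same as that of Ostrovsky and Sirota and of Ahle.
What we add is the observation that, with the right $t$, this step is
already the whole proof.
We choose $t$ to make the bound on the moment-generating function equal to
$e^{\alpha k}$.
We are not aware of an earlier proof of the theorem along these lines.

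\section{Bounds}

We state the theorem without requiring $\mu$ to be the mean of $X$, since
the proof does not use this.

\begin{theorem}[\citealp{ahle}]\label{thm}
   Suppose that $\mu>0$ and that the random variable $X\ge0$ satisfies
   \begin{equation}
      \Ep{e^{tX}}\le\exp(\mu(e^t-1))\quad\text{for every }t>0.
      \label{eq:sub}
   \end{equation}
   Then, for all real $k>0$ and $\alpha>0$,
   \[
      \Ep{(X/\mu)^k}
      \le\left(\frac{k/\mu}{e^{1-\alpha}\log(1+\alpha k/\mu)}\right)^k.
   \]
\end{theorem}

The estimate quoted in the introduction is Ahle's first corollary.

\begin{corollary}
   Under the assumptions of Theorem~\ref{thm}, for every $k>0$,
   \[
      \Ep{(X/\mu)^k}
      \le\left(\frac{k/\mu}{\log(1+k/\mu)}\right)^k
      \le\left(1+\frac{k}{2\mu}\right)^k
      \le\exp\!\left(\frac{k^2}{2\mu}\right).
   \]
\end{corollary}
\begin{proof}
   Use the theorem with $\alpha=1$, and write $x=k/\mu$.
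   Jensen's inequality gives
   $\frac{\log(1+x)}{x}=\int_0^1\frac{ds}{1+sx}\ge\frac{1}{1+x/2}$,
   and finally $1+x/2\le e^{x/2}$.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
   Put $t=\log(1+\alpha k/\mu)>0$, so that $\mu(e^t-1)=\alpha k$.
   The convex function $e^{u-1}$ lies above its tangent at $u=1$, that is,
   $u\le e^{u-1}$.
   Taking $u=tX/k\ge0$, raising to the power $k$ and
   using \eqref{eq:sub}, we get
   \begin{equation}
      \Ep{(tX/k)^k}\;\le\;\Ep{e^{tX-k}}\;\le\;e^{(\alpha-1)k}.
      \label{eq:line}
   \end{equation}
   Multiplying by $(k/(\mu t))^k$ gives the theorem.
\end{proof}

\subsection{Comparison with the original proof}

The proof is now complete; here we only explain why the Lambert-W lemmas
can be dropped without loss.
Write $x=k/\mu$.
Together, \eqref{eq:standard} and \eqref{eq:sub} say that for every $t>0$,
\[
   \Ep{(X/\mu)^k}\le e^{k g(t)},
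   \qquad\text{where}\quad
   g(t)=\frac{e^t-1}{x}-1+\log\frac{x}{t}.
\]
Since $g'(t)=(te^t-x)/(xt)$, the minimum of $g$ is attained at $t=W(x)$,
where it equals $1/W(x)+W(x)-1-1/x$.
Ahle starts from this value, and then proves in his Lemma~2 that
\[
   \frac1{W(x)}+W(x)\le\frac yx+\log\frac{x}{\log y}
   \qquad\text{for }y>1,
\]
which he applies with $y=1+\alpha x$.
After subtracting $1+1/x$ from both sides, the lemma reads
$g(W(x))\le g(\log y)$.
So the original argument goes to the minimiser of $g$ and then works its way
from there to the point $\log(1+\alpha x)$.
As the moment bound holds for every $t>0$, we may begin at that point.

The optimised bound is still available.
The map $\alpha\mapsto\log(1+\alpha x)$ is a bijection of $(0,\infty)$, and
the choice $\alpha=(e^{W(x)}-1)/x$ in Theorem~\ref{thm} returns
$e^{kg(W(x))}$.

\section{Sub-Poissonian and Other Random Variables}

Following Ahle, a variable $X\ge0$ with mean $\mu$ is called sub-Poissonian
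when \eqref{eq:sub} holds.
We recall his main examples.
Poisson variables satisfy \eqref{eq:sub} with equality.
If $X$ is a sum of independent variables $X_1,\dots,X_n\in[0,1]$, then the
chord bound $e^{tz}\le1+z(e^t-1)$ for $z\in[0,1]$ gives
\[
   \Ep{e^{tX}}\le\prod_{i=1}^n\big(1+\Ep{X_i}(e^t-1)\big)
   \le\exp(\mu(e^t-1)).
\]
Hence Theorem~\ref{thm} applies to the Binomial variable of the
introduction.

The line \eqref{eq:line} uses less than \eqref{eq:sub}.
For any $X\ge0$ and $k,\alpha,t>0$, it shows that
\begin{equation}
   \Ep{e^{tX}}\le e^{\alpha k}
   \quad\Longrightarrow\quad
   \Ep{X^k}\le\left(\frac{k}{e^{1-\alpha}\,t}\right)^k.
   \label{eq:general}
\end{equation}
Ahle notes that the geometric distribution is not sub-Poissonian, and
suggests that similar methods should nevertheless bound its moments.
Indeed, if $X$ is geometric on $\{0,1,2,\dots\}$ with mean $\mu>0$, then
$\Ep{e^{tX}}=1/(1-\mu(e^t-1))$ whenever $\mu(e^t-1)<1$.
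This equals $e^{\alpha k}$ when $\mu(e^t-1)=1-e^{-\alpha k}$, so
\eqref{eq:general} gives, for all $k,\alpha>0$,
\[
   \Ep{X^k}\le
   \left(\frac{k}{e^{1-\alpha}\log\big(1+(1-e^{-\alpha k})/\mu\big)}\right)^k.
\]

\end{document}
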